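\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}

\title{Finite-Time Target Entrapping From Bearings and Relative Velocities Without Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study target entrapping by uncertain double-integrator followers that measure exact bearings and relative velocities of their neighbors and must track an affine maneuver set by leaders. The main theorem of Su et al.\ (2023) gives asymptotic tracking in the plane, provided that the desired relative velocity on every edge keeps turning and that no collision occurs. We remove both hypotheses by a new control law. We keep their assumption on the stress matrix. We require known upper bounds on the uncertainties and the desired accelerations, and a known lower bound $\rho^*>0$ on the desired distances from followers to their neighbors. In every dimension $d\ge2$, the formation is then reached exactly in finite time from every initial state in which the least such distance $\rho^0$ is positive. No bearing rates or further messages are used. At all times, each follower stays at least $\min\{\rho^0,\rho^*\}/(144\sqrt d\,m^{1/(d-1)})$ away from its neighbors, where $m$ is at most the largest degree of a follower. In the worst case this clearance is optimal up to a factor depending only on $d$. An example also shows that bearings without relative velocities do not suffice when the inputs are bounded.
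\end{abstract}

\section{Introduction}
In cooperative target entrapping, a team of agents has to surround a moving target and hold a prescribed pattern around it. The pattern may need to rotate, shrink or deform on the way, and the agents are subject to unknown forces. The task is hardest when the sensors report the direction of a neighbor but not its distance.

The usual way to make up for the missing distances is to let the bearings vary. This gives entrapping with rotations and scalings \cite{yang}, tracking of time-varying formations \cite{tang}, and recently prescribed convergence rates \cite{bouazza}. These results rest on persistent excitation of the bearings. They therefore exclude a formation that simply translates with its target.

A second line of work relies on bearing rigidity. Signum terms reject bounded uncertainties in \cite{trinh}. Song, Liu and Feng \cite{song} obtain global practical tracking in the plane from bearings and bearing rates, without relative velocities. In these works the desired bearings are constant, so the formation cannot rotate or deform. Moreover, the global result in \cite{song} is conditional on the absence of collisions.

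General affine maneuvers can be encoded in a stress matrix \cite{zhao}. Su, Yang, Zhu, Chen and Yu \cite{su}, whose work is the closest to ours, combine this encoding with a distance estimator driven by bearings, bearing rates and relative velocities. Their main result \cite[Theorem 2]{su} is asymptotic entrapping in the plane under two hypotheses that concern us here. First, the direction $\gamma^*_{ij}$ of every desired relative velocity must satisfy
\begin{equation}\label{turning}
\int_t^{t+\sigma_v}\|\dot\gamma_{ij}^*(t')\|\,dt'>\epsilon_v\qquad\text{for all }t\ge0,
\end{equation}
with fixed $\sigma_v,\epsilon_v>0$. Second, no collision may occur, which is verified there only for small initial errors. Li et al.\ \cite{li} treat affine tracking by fixed-wing vehicles and add perturbations to escape unlocalizable configurations. Their agents exchange position estimates, and collisions are again excluded by assumption or by restricting the initial state. Even when displacements are measured, adding collision avoidance can cost convergence: the method of \cite{fathian} may end in a gridlock, and the safe affine controllers of \cite{naeem} guarantee ultimately bounded errors.

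This paper solves the problem of \cite{su} without either hypothesis. We assume exact measurements, the stress matrix assumption of \cite{su}, and known bounds on the uncertainties and desired accelerations. The contributions are the following.
\textbf{i)} We give a law that needs neither \eqref{turning} nor bearing rates and works in every dimension $d\ge2$. If collisions are assumed not to occur, as in \cite{su}, it reaches the formation exactly, in a time at most logarithmic in the initial error (Corollary \ref{cor}).
\textbf{ii)} If the desired distances from followers to their neighbors have a known positive lower bound, the collision hypothesis is removed as well. The full law converges in finite time from every state in which no follower coincides with a neighbor, and it keeps an explicit clearance between followers and their neighbors (Theorem \ref{main}). The key step is an evasive motion with a very small time integral, which the formation feedback almost ignores.
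\textbf{iii)} The order of the clearance is optimal in the worst case, and relative velocities cannot be dropped in general if the inputs are to be bounded (Proposition \ref{limits}).

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\col$ stacks vectors or matrices. The function $\sgn$ acts componentwise, with $\sgn(0)=[-1,1]$. Solutions are those of the resulting differential inclusion, and so include all Filippov solutions. Relations between derivatives hold almost everywhere. An empty maximum is $0$ and an empty minimum is $\infty$.

\section{Problem Formulation}
We use the model of \cite{su} in $\R^d$, $d\ge2$. A target moves along $p_0(t)$. The leaders $\mathcal V_l=\{1,\dots,n_l\}$ follow their desired trajectories, so $p_i=p_i^*$ for $i\in\mathcal V_l$. The $n_f$ followers $\mathcal V_f=\{n_l+1,\dots,n\}$ obey
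\begin{equation}\label{dyn}
\dot p_i=v_i,\qquad \dot v_i=u_i+\Delta_i(t),
\end{equation}
where the unknown $\Delta_i$ is measurable and $\|\Delta_i\|\le\bar\Delta$ for a known $\bar\Delta$.

The sensing graph $\mathcal G$ on $\mathcal V=\mathcal V_l\cup\mathcal V_f$ is undirected, with neighbor sets $\mathcal N_i$. Write
\[
p_{ij}=p_j-p_i,\quad v_{ij}=\dot p_{ij},\quad \rho_{ij}=\|p_{ij}\|,\quad \varphi_{ij}=p_{ij}/\rho_{ij},\quad P_{ij}=I_d-\varphi_{ij}\varphi_{ij}^\T .
\]
Follower $i$ measures $\varphi_{ij}$ and $v_{ij}$ for $j\in\mathcal N_i$ in a common frame. We also put
\[
\mathcal E_f=\{(i,j):i\in\mathcal V_f,\ j\in\mathcal N_i\},\qquad
\mathcal N_i^-=\{j\in\mathcal N_i:j<i\},\qquad m=\max_{i\in\mathcal V_f}|\mathcal N_i^-|.
\]
Follower $i$ will give way to the agents in $\mathcal N_i^-$. Since the leaders have the smallest labels, this covers every edge that contains a follower.

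The edges carry real weights $l_{ij}=l_{ji}$, which may be zero. The stress matrix $L$ is defined by $(Lx)_i=\sum_{j\in\mathcal N_i}l_{ij}(x_i-x_j)$. Its follower block is $L_{ff}$, and $H=L_{ff}\otimes I_d$.

\begin{definition}[Entrapping formation \cite{su}]\label{def}
Let $r=\col(r_i)$ be a constant configuration whose leader points affinely span $\R^d$. Desired trajectories $p_i^*$ form an entrapping formation if
\[
p_i^*(t)=A(t)r_i+b(t)\quad(i\in\mathcal V),\qquad \frac1n\sum_{i\in\mathcal V}p_i^*(t)=p_0(t)
\]
for some $A(t)\in\R^{d\times d}$ and $b(t)\in\R^d$.
\end{definition}

The leaders' positions determine $A$ and $b$. The followers know neither.

\begin{assumption}\label{ass}
$(L\otimes I_d)r=0$, and $L_{ff}$ is positive definite.
\end{assumption}

In particular $m\ge1$. Let $\delta_i=p_i-p_i^*$, $\delta=\col(\delta_i)_{i\in\mathcal V_f}$ and $e_f=\col(\delta,\dot\delta)$. Assumption \ref{ass} gives $(L\otimes I_d)p^*=0$, and hence
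\begin{equation}\label{stress}
\col\Big(\sum_{j\in\mathcal N_i}l_{ij}p_{ij}\Big)_{i\in\mathcal V_f}=-H\delta .
\end{equation}

\begin{problem}
Find a control law that uses only $\varphi_{ij}$ and $v_{ij}$, $j\in\mathcal N_i$, and constants fixed offline. From every initial state with $\rho^0:=\min_{(i,j)\in\mathcal E_f}\rho_{ij}(0)>0$, it must keep the distances on $\mathcal E_f$ bounded away from zero and drive $e_f$ to zero in finite time.
\end{problem}

\section{Main Methods}
All followers start at $t=0$. A short sideways push first reveals the distances. Each follower then applies a stress-based feedback and superposes an offset that steers it around its neighbors. The design uses a time constant $\tau>0$, which is fixed in Subsection \ref{sec:ctrl}.

\subsection{Admissible trajectories for the leaders}
\textit{Condition A:} Each $\dot p_i^*$, $i\in\mathcal V$, is Lipschitz, and $\|\ddot p_i^*\|\le\bar a$ for a known $\bar a$.

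\smallskip\noindent
\textit{Condition B:} $\|p_j^*(t)-p_i^*(t)\|\ge\rho^*$ for all $(i,j)\in\mathcal E_f$ and $t\ge0$, for a known $\rho^*>0$.

\smallskip
The followers' desired positions are fixed linear combinations of the leaders' positions, so a bound on the leaders' accelerations gives Condition A. Condition B says that the formation to be tracked is itself safe. Neither condition asks the formation to move. We put $D=\bar a+\bar\Delta$.

\subsection{Distance estimator without persistent excitation}
Follower $i$ chooses a unit vector $\eta_i$ such that
\begin{equation}\label{eta}
\|P_{ij}(0)\eta_i\|\ge1/m\qquad(j\in\mathcal N_i^-).
\end{equation}
To find one, project these initial bearings onto a fixed plane through the origin. The nonzero projections span at most $m$ lines, so some unit vector $\eta_i$ of the plane makes an angle of at least $\pi/(2m)$ with each line. Then $|\eta_i^\T\varphi_{ij}(0)|\le\cos\frac{\pi}{2m}$, and \eqref{eta} follows from $\sin\frac{\pi}{2m}\ge\frac1m$.

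Let $a_j=0$ for leaders. The start-up input is
\begin{equation}\label{push}
u_i=a_i\eta_i\quad(0\le t<t_i),\qquad a_i=m\Big(2D+1+\max_{j\in\mathcal N_i^-}a_j\Big),
\end{equation}
where the $a_i$ are computed offline. For $j\in\mathcal N_i$ and $0<t\le t_i$, follower $i$ computes
\begin{equation}\label{ls}
q_{ij}(t)=\int_0^tv_{ij}\,dt',\qquad
\hat\rho^{\,0}_{ij}(t)=-\frac{\int_0^t\varphi_{ij}(0)^\T P_{ij}(t')q_{ij}(t')\,dt'}{\int_0^t\|P_{ij}(t')\varphi_{ij}(0)\|^2\,dt'} .
\end{equation}
Its start-up ends at
\begin{equation}\label{stop}
t_i=\min\big\{t\in(0,\tau]:\ t=\tau,\text{ or }2\|q_{ij}(t)\|\ge\hat\rho^{\,0}_{ij}(t)\text{ for some }j\in\mathcal N_i^-\big\}.
\end{equation}
From then on it runs, with any $k_0\ge0$,
\begin{equation}\label{obs}
\dot{\hat p}_{ij}=v_{ij}-k_0P_{ij}\hat p_{ij},\qquad \hat p_{ij}(t_i)=\hat\rho^{\,0}_{ij}(t_i)\varphi_{ij}(0)+q_{ij}(t_i).
\end{equation}

That a maneuver of the observer reveals range is classical \cite{nardone}. Estimating range as a constant parameter, under excitation on one interval, follows Yi, Jin and Manchester \cite{yi}, and \eqref{obs} is the standard projection observer \cite{lebras}. The role of \eqref{push} is to force this excitation on all edges at once, whatever the leaders and the uncertainties do.

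\begin{lemma}\label{est}
Suppose that Condition A holds and $\rho^0>0$. Then every start-up stage has positive length. As long as no pair in $\mathcal E_f$ has collided,
\begin{enumerate}
\item $\hat\rho^{\,0}_{ij}(t)=\rho_{ij}(0)$ for $0<t\le t_i$, and $\hat p_{ij}(t)=p_{ij}(t)$ for $t\ge t_i$, for all $j\in\mathcal N_i$;
\item $\rho_{ij}(t)\ge\rho_{ij}(0)/2$ for $0\le t\le t_i$ and $j\in\mathcal N_i^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $p_{ij}=\rho_{ij}(0)\varphi_{ij}(0)+q_{ij}$ and $P_{ij}p_{ij}=0$. Hence
\[
\varphi_{ij}(0)^\T P_{ij}q_{ij}=-\rho_{ij}(0)\|P_{ij}\varphi_{ij}(0)\|^2,
\]
and \eqref{ls} is exact whenever its denominator is positive.

Consider the motion in which all followers keep applying \eqref{push}, on an initial interval without collisions. Let $j\in\mathcal N_i^-$, and suppose that the denominator vanishes at some $t>0$ in this interval. Then $p_{ij}$ is parallel to $\varphi_{ij}(0)$ on $[0,t]$, so $P_{ij}(0)\ddot p_{ij}=0$ there. But \eqref{eta} and \eqref{push} give
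\[
\|P_{ij}(0)\ddot p_{ij}\|\ge a_i/m-a_j-2D\ge1,
\]
a contradiction. The denominator is unchanged when $i$ and $j$ are exchanged, so it is positive for every pair in $\mathcal E_f$.

All estimates are therefore exact along this motion. Since $q_{ij}(t)\to0$ as $t\to0$, no test in \eqref{stop} is met for small $t>0$, and the closed loop initially coincides with this motion. The denominators are nondecreasing, so they remain positive afterwards. For $t\ge t_i$, the error $\tilde p=\hat p_{ij}-p_{ij}$ solves $\dot{\tilde p}=-k_0P_{ij}\tilde p$ with $\tilde p(t_i)=0$, so it vanishes. Finally, \eqref{stop} gives $\|q_{ij}\|\le\rho_{ij}(0)/2$ on $[0,t_i]$ for $j\in\mathcal N_i^-$, which proves the second claim.
\end{proof}

\subsection{Offset generator for collision avoidance}\label{sec:off}
Follower $i$ generates an offset $w_i$, which is zero up to time $t_i$. Seen from the point $p_i-w_i$, a neighbor $j\in\mathcal N_i^-$ has the known position and velocity
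\begin{equation}\label{y}
y_{ij}=\hat p_{ij}+w_i,\qquad \dot y_{ij}=v_{ij}+\dot w_i .
\end{equation}
Since $\rho_{ij}=\|y_{ij}-w_i\|$, the offset must dodge at most $m$ moving points while staying small. Evasion near a nominal trajectory goes back to Chernous'ko \cite{chern}, and counting safe destinations is a familiar device for a fast robber on a graph \cite{frieze}. Here there is one more requirement. The neighbors do not know $w_i$ and treat it as a formation error. To limit their reaction, we keep $J_i(t)=\int_0^tw_i\,dt'$ small.

Define
\begin{equation}\label{Rc}
N=\big\lfloor(4dm)^{1/(d-1)}\big\rfloor+1,\quad
R_i=\frac13\min\Big\{\rho^*,\min_{j\in\mathcal N_i^-}\hat\rho^{\,0}_{ij}(t_i)\Big\},\quad
c_i=\frac{R_i}{6\sqrt d\,(N-1)} .
\end{equation}
In the rest of this subsection we drop the index $i$ from $w,J,y,R,c$ and the variables introduced below.

\textit{Grids and routes.} For $x\in\R^d$, let $\mathcal Z(x)$ be the grid of $N^d$ points whose $\alpha$th coordinate lies in
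\[
\{0,-6c,\dots,-6(N-1)c\}\ \text{ if }x_\alpha>0,\qquad \{0,6c,\dots,6(N-1)c\}\ \text{ if }x_\alpha\le0 .
\]
Every grid contains $0$. The \emph{route} from $z$ to $z'$ is the polygonal line whose $\alpha$th leg changes the $\alpha$th coordinate from $z_\alpha$ to $z'_\alpha$, for $\alpha=1,\dots,d$ in turn. All routes between grid points lie in the cube $[-R/\sqrt d,R/\sqrt d]^d$. A route is \emph{$\gamma$-clear at time $t$} if its distance from $y_j(t)$ is at least $\gamma$ for every $j\in\mathcal N_i^-$.

\textit{Clock.} For $t\ge t_i$, let
\begin{equation}\label{clock}
\sigma=\frac c\tau+\max_{j\in\mathcal N_i^-}\|\dot y_j\|,\qquad
\dot\nu=\frac1{\nu-\sigma}-1,\qquad \dot\theta=\frac\nu c,
\end{equation}
with $\nu(t_i)=\sigma(t_i)+1$ and $\theta(t_i)=0$. Step $\ell=0,1,\dots$ begins at the time $T_\ell$ at which $\theta=\ell$.

\textit{Selection rule.} Put $z_0=0$ and $\mathcal Z_1=\mathcal Z(0)$. At time $T_\ell$, put $\mathcal Z_{\ell+2}=\mathcal Z(J(T_\ell))$. Call $z\in\mathcal Z_{\ell+1}$ \emph{admissible} if, at time $T_\ell$,
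\begin{itemize}
\item[(a)] the route from $z_\ell$ to $z$ is $2c$-clear, and
\item[(b)] the route from $z$ to $z'$ is $3c$-clear for more than half of the points $z'\in\mathcal Z_{\ell+2}$.
\end{itemize}
Let $z_{\ell+1}$ be an admissible point of least norm, with ties broken lexicographically. During step $\ell$ the offset follows the route from $z_\ell$ to $z_{\ell+1}$:
\begin{equation}\label{w}
w_\alpha=z_{\ell,\alpha}+(z_{\ell+1,\alpha}-z_{\ell,\alpha})\,h\big((\theta-\ell)d-\alpha+1\big),\qquad\alpha=1,\dots,d.
\end{equation}
Here $h(x)=3x^2-2x^3$ on $[0,1]$, $h=0$ to the left of this interval, and $h=1$ to the right. Thus $w$ is continuously differentiable, also at $t_i$. Its derivative is a function of $(\theta,\nu)$, so \eqref{clock} contains no algebraic loop.

\begin{lemma}\label{off}
Suppose that Condition A holds and $\rho^0>0$. As long as $\nu>\sigma$ and no pair in $\mathcal E_f$ has collided, an admissible point exists at every step, and
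\begin{enumerate}
\item $\|y_j(t)-w(t)\|\ge c$ for all $j\in\mathcal N_i^-$ and $t\ge t_i$;
\item $\|w\|\le R$ and $\|J\|\le3\tau R$;
\item if $t'\ge t_i$ and $\|y_j(t)\|\ge3R/2$ for all $j\in\mathcal N_i^-$ and $t\ge t'$, then $w(t)=0$ for $t\ge t'+2\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integral of $\nu$ over a step is $c$. Since $\nu>\sigma$, a step lasts at most $\tau$, and each $y_j$ moves by at most $c$ during it.

Routes lie in the ball of radius $R$, and $3c\le R/2$. Therefore
\begin{equation}\label{idle}
\min_j\|y_j(T_\ell)\|\ge3R/2\quad\Longrightarrow\quad\text{all points of $\mathcal Z_{\ell+1}$ are admissible, and }z_{\ell+1}=0 .
\end{equation}
By Lemma \ref{est}, $\|y_j(T_0)\|\ge\rho_{ij}(0)/2\ge3R/2$, so \eqref{idle} applies to step $0$.

Let $\ell\ge1$. The point $z_\ell$ satisfied (b) at $T_{\ell-1}$, and the $y_j$ have since moved by at most $c$. Hence more than half of the points of $\mathcal Z_{\ell+1}$ satisfy (a) at $T_\ell$.

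To count the points that satisfy (b), draw $Z\in\mathcal Z_{\ell+1}$ and $Z'\in\mathcal Z_{\ell+2}$ independently and uniformly. On a given leg of the route from $Z$ to $Z'$, there are $d-1$ frozen coordinates. They are independent, and each is uniform on $N$ values spaced by $6c$. The leg comes closer than $3c$ to $y_j(T_\ell)$ only if each frozen coordinate falls in a prescribed open interval of length $6c$. This has probability at most $N^{-(d-1)}$. Summing over legs and neighbors, the route fails to be $3c$-clear with probability at most
\[
dm\,N^{-(d-1)}<1/4 .
\]
If $Z$ violates (b), the conditional probability of this failure is at least $1/2$. So fewer than half of the points of $\mathcal Z_{\ell+1}$ violate (b), and some point satisfies both (a) and (b).

The chosen route is $2c$-clear when the step begins, hence $c$-clear throughout the step. This proves claim 1. Claim 3 follows from \eqref{idle}, because a step begins in $[t',t'+\tau]$ and ends by $t'+2\tau$.

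For claim 2, recall that $|w_\alpha|\le R/\sqrt d$. Suppose that $J_\alpha(t)>0$, and let $t'\ge t_i$ be the last zero of $J_\alpha$ before $t$. If $t\le t'+3\tau$, then $J_\alpha(t)\le3\tau R/\sqrt d$. Otherwise let $T_\ell$ be the first step time strictly after $t'$, so that $T_{\ell+2}\le t'+3\tau$. Take any step $k\ge\ell+2$ that begins before $t$. As $J_\alpha$ is positive at $T_{k-2}$ and $T_{k-1}$, both $z_{k,\alpha}$ and $z_{k+1,\alpha}$ are nonpositive, and $w_\alpha\le0$ during this step. Thus $J_\alpha(t)\le J_\alpha(T_{\ell+2})\le3\tau R/\sqrt d$. Negative values of $J_\alpha$ are treated in the same way.
\end{proof}

\subsection{Finite-time controller}\label{sec:ctrl}
For $t\ge t_i$, follower $i$ forms $s_i=\sum_{j\in\mathcal N_i}l_{ij}\hat p_{ij}$ and $g_i=\sum_{j\in\mathcal N_i}l_{ij}v_{ij}$, and applies
\begin{equation}\label{ctrl}
u_i=\mu^2s_i+\mu g_i+k_1\sgn(s_i)+k_2\sgn(g_i)+\ddot w_i .
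\end{equation}
The linear terms are those of \cite{zhao,su}. The two signum terms form a twisting controller \cite{levant,orlov}.

To specify the gains, define for a square matrix $M$
\[
\mathcal A_M=\begin{bmatrix}0&I\\-M&-M\end{bmatrix},\qquad
\mathcal B_M=\begin{bmatrix}-M\\M^2-M\end{bmatrix}.
\]
The eigenvalues of $\mathcal A_H$ solve $x^2+\omega x+\omega=0$, where $\omega>0$ is an eigenvalue of $H$. So we can fix $K,\lambda>0$ with $\|e^{\mathcal A_Ht}\|\le Ke^{-\lambda t}$ for $t\ge0$. Put
\[
F=\sqrt{dn_f}\,(k_1+k_2+D),\qquad
\Gamma=\frac K\lambda\Big(F+\sqrt{n_f}\,\rho^*\|\mathcal A_H\mathcal B_H\|\Big)+\sqrt{n_f}\,\rho^*\|\mathcal B_H\| .
\]
We require
\begin{gather}
k_2>D,\qquad k_1>k_2+D,\qquad \mu\ge1,\qquad\tau=\mu^{-3},\label{gains}\\
\mu^2\ge24\Gamma/\rho^*.\label{gainmu}
\end{gather}
None of these constants depends on the initial state.

\section{Stability Analysis}
Below, $C$ denotes positive constants that depend only on $d,\mathcal G,L,D,\rho^*,k_1,k_2$. They do not depend on $\mu$, the initial state, the maneuver or the uncertainties.

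Let $\varpi=\col(\Delta_i-\ddot p_i^*)_{i\in\mathcal V_f}$, whose components are bounded by $D$. When all start-up stages are over and all offsets vanish, Lemma \ref{est} and \eqref{stress} give the nominal system
\begin{equation}\label{nominal}
\ddot\delta=-\mu^2H\delta-\mu H\dot\delta-k_1\sgn(H\delta)-k_2\sgn(H\dot\delta)+\varpi .
\end{equation}
We treat it first. Adding a cross term to a power of the energy is a known technique for the scalar twisting controller \cite{santi}. We need a coupled version whose constant is independent of $\mu$.

\begin{theorem}\label{nom}
Suppose that Assumption \ref{ass}, Condition A and \eqref{gains} hold, and let
\[
E=\tfrac12\dot\delta^\T H\dot\delta+\tfrac12\mu^2\|H\delta\|^2+k_1\|H\delta\|_1 .
\]
Every solution of \eqref{nominal} on $[t_0,\infty)$ satisfies $e_f(t)=0$ for $t\ge t_0+C\sqrt{E(t_0)}$.
\end{theorem}

\begin{proof}
Let $Q=\dot\delta^\T H\dot\delta$, and let $\omega$ be the least eigenvalue of $H$. The derivative of a component of $H\delta$ vanishes almost everywhere on the zero set of that component. So $\frac{d}{dt}\|H\delta\|_1=\zeta^\T H\dot\delta$ almost everywhere, for any selection $\zeta\in\sgn(H\delta)$. It follows that
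\[
\dot E=-\mu\|H\dot\delta\|^2-k_2\|H\dot\delta\|_1+\varpi^\T H\dot\delta\le-(k_2-D)\sqrt{\omega Q}.
\]
Since $E\ge Q/2$, we obtain $\frac d{dt}E^{3/2}\le-(k_2-D)\sqrt\omega\,Q$.

Next let $U=\delta^\T H\dot\delta+\frac12\mu\|H\delta\|^2$ and $\kappa=(k_1-k_2-D)/k_1\in(0,1)$. Then
\begin{gather*}
\dot U\le Q-\mu^2\|H\delta\|^2-(k_1-k_2-D)\|H\delta\|_1\le2Q-\kappa E,\\
|U|\le\|H\delta\|\big(\|\dot\delta\|+\tfrac12\mu\|H\delta\|\big)\le C_1E^{3/2},\qquad C_1=\big(\sqrt{2/\omega}+1\big)/k_1 .
\end{gather*}
Take $\varepsilon=\frac12\min\{1/C_1,(k_2-D)\sqrt\omega\}$ and $W=E^{3/2}+\varepsilon U$. Then $\frac12E^{3/2}\le W\le\frac32E^{3/2}$ and
\[
\dot W\le-\varepsilon\kappa E\le-\varepsilon\kappa(2W/3)^{2/3}.
\]
Hence $W$ reaches zero within time $9\sqrt{E(t_0)}/(2\varepsilon\kappa)$ and stays there.
\end{proof}

We now turn to the full closed loop.

\begin{theorem}\label{main}
Let $d\ge2$. Suppose that Assumption \ref{ass} and Conditions A and B hold, and that the followers use \eqref{push}--\eqref{ctrl} with gains satisfying \eqref{gains} and \eqref{gainmu}. For every initial state with $\rho^0>0$, a solution exists. Every maximal solution is defined on $[0,\infty)$ and has the following properties.
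\begin{enumerate}
\item For all $(i,j)\in\mathcal E_f$ and $t\ge0$,
\begin{equation}\label{clear}
\rho_{ij}(t)\ge\frac{\min\{\rho^0,\rho^*\}}{144\sqrt d\;m^{1/(d-1)}} .
\end{equation}
\item The entrapping formation is achieved exactly: $e_f(t)=0$ for all
\begin{equation}\label{time}
t\ge\frac C\mu\ln\big(1+\mu+\|e_f(0)\|\big).
\end{equation}
\item The inputs are essentially bounded on $[0,\infty)$, by a constant that depends on the solution. Every bounded time interval contains finitely many steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi_i=\delta_i-w_i$, with $\xi_j=w_j=0$ for leaders. Let $\xi,w,J$ now denote the vectors stacked over the followers. We use $(\xi,\dot\xi)$ and the controller variables as the state, which removes $\ddot w$ from the equations.

Consider the open domain in which $\rho_{ij}>0$ on $\mathcal E_f$ and $\nu_i>\sigma_i$ for all running clocks. Between switching times, the right-hand side is measurable in $t$, upper semicontinuous in the state and locally bounded, with nonempty compact convex values. Such an inclusion has a local solution from every point \cite[\S7]{filippov}. Fix a maximal solution in this domain, defined on $[0,\bar t)$. Lemmas \ref{est} and \ref{off} hold on this interval.

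\textit{Step 1: clearance.} Let $j\in\mathcal N_i^-$. The two lemmas give $\rho_{ij}\ge\rho^0/2$ before $t_i$ and $\rho_{ij}\ge c_i$ afterwards. Since $4d\le8^{d-1}$, we have $N-1\le8m^{1/(d-1)}$. Also $R_i\ge\frac13\min\{\rho^0,\rho^*\}$. So \eqref{Rc} gives \eqref{clear} on $[0,\bar t)$.

\textit{Step 2: a bound that does not involve $\dot w$.} Let $\Theta(t)$ be block diagonal, with $i$th block $I_d$ if $t\ge t_i$ and $0$ otherwise, and put $M=\Theta H$. By \eqref{stress}, \eqref{push} and \eqref{ctrl},
\begin{equation}\label{xi}
\ddot\xi=-\mu^2M(\xi+w)-\mu M(\dot\xi+\dot w)+f .
\end{equation}
Here $f$ collects $\varpi$, the pushes and the signum terms. Thus $\|f\|\le C$ always, and $\|f\|\le F$ for $t\ge\tau$. Define $X=\col(\xi,\ \dot\xi/\mu+Mw)$. On any interval where $M$ is constant, \eqref{xi} becomes
\begin{equation}\label{X}
\dot X=\mu\mathcal A_MX+\mu\mathcal B_Mw+\col(0,f/\mu).
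\end{equation}
Since $\|w_i\|\le\rho^*/3$, this gives $\|\dot X\|\le C\mu(1+\|X\|)$. The matrix $M$ changes at most $n_f$ times, and $X$ jumps by at most $C$ each time. Gronwall's inequality yields
\begin{equation}\label{growth}
\|X(t)\|\le Ce^{C\mu t}\big(1+\|e_f(0)\|\big),\qquad 0\le t<\bar t .
\end{equation}

\textit{Step 3: global existence.} Fix a finite $t'\le\bar t$. All bounds in this step refer to $[0,t')$. By \eqref{growth}, $\xi$ and $\dot\xi$ are bounded. By Condition A, so are $p^*,\dot p^*,\ddot p^*$. For $j\in\mathcal N_i^-$ and $t\ge t_i$, \eqref{y} reads
\begin{equation}\label{yid}
y_{ij}=p_j^*-p_i^*+\xi_j-\xi_i+w_j .
\end{equation}
The only offset on the right has a label smaller than $i$. Moreover, \eqref{w} gives
\begin{equation}\label{wd}
\|\dot w_i\|\le18d(N-1)\nu_i,\qquad \|\ddot w_i\|\le C\big(\nu_i^2/c_i+|\dot\nu_i|\big).
\end{equation}
We use two inductions on $i$.

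First, suppose that $\dot w_j$ is bounded for all $j<i$. Then $\sigma_i$ is bounded by \eqref{yid}. Since $\dot\nu_i<0$ whenever $\nu_i>\sigma_i+1$, we get $\nu_i\le1+\sup\sigma_i$, and $\dot w_i$ is bounded by \eqref{wd}. By induction, all $\nu_i$ and $\dot w_i$ are bounded. Consequently there are finitely many steps, and $\ddot\xi$ is bounded by \eqref{xi}.

Second, suppose that $\ddot w_j$ is bounded for all $j<i$. By \eqref{yid}, $\sigma_i$ is then Lipschitz, say with constant $S$. The gap $\chi=\nu_i-\sigma_i$ starts at $1$ and satisfies $\dot\chi\ge1/\chi-1-S$. Hence $\chi\ge1/(1+S)$ and $|\dot\nu_i|\le1+S$, so $\ddot w_i$ is bounded by \eqref{wd}. By induction this holds for all $i$, and the inputs are bounded.

Together with Step 1, these bounds show that the state has bounded derivative, switches finitely often, and stays away from the boundary of the domain. If $\bar t$ were finite, we could take $t'=\bar t$ and continue the solution from its limit. Thus $\bar t=\infty$, and claim 1 is proved.

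\textit{Step 4: the offsets stop.} For $t\ge\tau$ we have $M=H$. By \eqref{X}, the variable $Y=X-\mu\mathcal B_HJ$ satisfies
\[
\dot Y=\mu\mathcal A_HY+\mu^2\mathcal A_H\mathcal B_HJ+\col(0,f/\mu).
\]
Lemma \ref{off} gives $\|J\|\le\sqrt{n_f}\,\rho^*\mu^{-3}$. By variation of constants and the definition of $\Gamma$,
\[
\|X(t)\|\le Ke^{-\lambda\mu(t-\tau)}\|Y(\tau)\|+\Gamma/\mu^2\qquad(t\ge\tau).
\]
It follows that
\begin{equation}\label{small}
\|X(t)\|\le\frac{2\Gamma}{\mu^2}\qquad\text{for }t\ge T':=\tau+\frac1{\lambda\mu}\ln\Big(1+\frac{K\mu^2\|Y(\tau)\|}\Gamma\Big).
\end{equation}
By \eqref{gainmu}, $\|\xi\|\le\rho^*/12$ for $t\ge T'$. At these times \eqref{yid} and Condition B give
\[
\|y_{ij}\|\ge\rho^*-\frac{\rho^*}6-\frac{\rho^*}3=\frac{\rho^*}2\ge\frac{3R_i}2 .
\]
By Lemma \ref{off}, $w(t)=0$ for all $t\ge T'':=T'+2\tau$.

\textit{Step 5: exact convergence.} From $T''$ on, $\delta=\xi$ solves \eqref{nominal} and $X=\col(\delta,\dot\delta/\mu)$. By \eqref{small}, $\|\delta(T'')\|\le2\Gamma/\mu^2$ and $\|\dot\delta(T'')\|\le2\Gamma/\mu$, so $E(T'')\le C/\mu^2$. Theorem \ref{nom} gives $e_f(t)=0$ for $t\ge T''+C/\mu$.

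Since $\mu\tau\le1$, \eqref{growth} gives $\|Y(\tau)\|\le C(1+\|e_f(0)\|)$. Inserting this into $T'$ proves \eqref{time}. After time $T''+C/\mu$, each component of $u_i$ is at most $k_1+k_2$ in absolute value. With Step 3, this proves claim 3.
\end{proof}

By \eqref{time}, a large $\mu$ makes the settling time as short as desired on any bounded set of initial errors. The bound \eqref{clear} depends on neither the gains, the weights nor the initial velocities.

Condition B is used only for collision avoidance. If collisions are excluded by hypothesis, as in \cite[Theorem 2]{su}, it can be omitted.

\begin{corollary}\label{cor}
Let $d\ge2$, and suppose that Assumption \ref{ass}, Condition A and \eqref{gains} hold. Let the followers use \eqref{push}--\eqref{obs} and \eqref{ctrl} with $w_i\equiv0$. Every solution on $[0,\infty)$ without a collision in $\mathcal E_f$ satisfies $e_f(t)=0$ at the times \eqref{time}, with $C$ independent of $\rho^*$.
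\end{corollary}

\begin{proof}
Lemma \ref{est} applies. With $w=J=0$, the proofs of \eqref{growth} and \eqref{small} hold with $\Gamma=KF/\lambda$. They use neither Condition B nor \eqref{gainmu}. Step 5 then applies with $T''=T'$.
\end{proof}

\begin{remark}
Theorem \ref{main} protects pairs that sense each other. Any other pair containing a follower can be protected by adding an edge of weight zero, which leaves $L$ unchanged. Condition B and $\rho^0$ then include that pair. For the complete sensing graph, \eqref{clear} holds for all pairs containing a follower, with $m=n-1$.
\end{remark}

The next result shows that the order of \eqref{clear} and the use of relative velocities are forced by the problem.

\begin{proposition}\label{limits}
Let $d\ge2$ and $\rho^*>0$.
\begin{enumerate}
\item Let $k\ge1$ be odd and $m=2dk^{d-1}$. There is a system with one follower and $m$ leaders that satisfies Assumption \ref{ass}, Conditions A and B, and $\rho^0=\rho^*$, and has the following property. Every continuous motion with $\delta(t)\to0$ brings the follower within $4\sqrt d\,\rho^*/m^{1/(d-1)}$ of a neighbor.
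\item Let $\bar a>0$. There is a system with one follower and $d+1$ leaders that satisfies Assumption \ref{ass} and has the following property. No deterministic causal law using only the bearings and the follower's own position and velocity gives a collision-free motion with bounded input and $\delta(t)\to0$ for all maneuvers satisfying Conditions A and B.
\end{enumerate}
\end{proposition}

\begin{proof}
In both systems the leader points $r_j$ sum to zero, and the follower point is $r_n=0$. Take $L=\beta\beta^\T$ with $\beta=(-1/n_l,\dots,-1/n_l,1)^\T$. This is a stress matrix of the complete graph, with $(L\otimes I_d)r=0$ and $L_{ff}=1$. The target and the follower's desired position are the centroid of the leaders.

1. Divide each of the $2d$ faces of $[-\rho^*,\rho^*]^d$ into $k^{d-1}$ equal cubes, and place a resting leader at the center of each. Start the follower at $(2\rho^*,0,\dots,0)$. Condition B holds, and $\rho^0=\rho^*$ because $k$ is odd. To approach the origin, the follower must cross a face. At that moment it is within $\sqrt{d-1}\,\rho^*/k$ of a leader. Finally, $k\ge m^{1/(d-1)}/4$ because $2d\le4^{d-1}$.

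2. Let the $r_j$ be the vertices of a regular simplex with $\|r_j\|=2\rho^*$, and let $\Delta_n=0$. Suppose that such a law exists, and let $p(t)$ be the follower's motion when the leaders rest at the $r_j$. Then $p(t)\to0$, and $p$ and $\ddot p$ are bounded.

Now let leader 1 move along $p_1(t)=r_1+\epsilon(r_1-p(t))$ instead. This is an affine maneuver, since any $d+1$ points are an affine image of the simplex. It satisfies Conditions A and B for small $\epsilon>0$. Because $p_1-p=(1+\epsilon)(r_1-p)$, all measurements along $p$ are unchanged, so $p$ is again a closed-loop motion. But the desired position now tends to $\epsilon r_1/(d+1)\ne0$, a contradiction.
\end{proof}

The bounds in \eqref{clear} and in the first claim differ by the factor $576d$. This optimality is over the class of systems in Theorem \ref{main}, in which leaders may be close to each other.

\section{An Analytical Example}
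Let $d=2$. Three leaders form an equilateral triangle of circumradius $1$ centered at the target, and they translate with it at constant velocity. One follower, joined to each leader with weight $1/3$, has to reach the center. Take $L$ as in the proof of Proposition \ref{limits}, so that $H=I_2$. All desired relative velocities vanish, so \eqref{turning} fails.

Start the follower with the target's velocity at an off-center interior point $\sum_j\pi_jp_j(0)$, where $\pi_j>0$ and $\sum_j\pi_j=1$. Let $\Delta_4=0$. If the estimator of \cite{su} starts from $\hat\rho_{4j}=3\pi_j\rho_{4j}$, then $\sum_j\hat\rho_{4j}\varphi_{4j}=0$. The relative velocities and bearing rates are also zero. The input and the estimator derivatives of \cite{su} therefore vanish, and the follower can stay off center forever. So \eqref{turning} cannot simply be deleted for that law.

Theorem \ref{main} applies with $\rho^*=1$, $m=3$ and $N=25$. The matrix $\Pi=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]\otimes I_2$ satisfies $\mathcal A_H^\T\Pi+\Pi\mathcal A_H=-\Pi$, so we may take $K=\sqrt3$ and $\lambda=1/2$. Also $\|\mathcal B_H\|=\|\mathcal A_H\mathcal B_H\|=1$. For $D=0.2$, $k_1=0.6$ and $k_2=0.3$, we get $\Gamma<10$, and $\mu=16$ is admissible. The follower then reaches the center in finite time from every state with $\rho^0>0$, with clearance at least $\min\{\rho^0,1\}/611$.

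\section{Conclusion}
With exact bearings and relative velocities, affine target entrapping needs no excitation from the leaders. Under Assumption \ref{ass} and Conditions A and B, one distributed law reaches the formation in finite time in any dimension $d\ge2$, from every state with $\rho^0>0$. It keeps followers away from their neighbors by a clearance of optimal worst-case order.

The constants have not been optimized, and the evasive inputs can be very large. Some dependence of the inputs on the initial state is unavoidable, since a follower may start toward a neighbor at arbitrary speed. Actuator limits and measurement noise, to which the short start-up stage is sensitive, are not covered by our results and remain to be studied.

\begin{thebibliography}{99}
\bibitem{su} H. Su, Z. Yang, S. Zhu, C. Chen, and W. Yu. Bearing-based target entrapping control of multiple uncertain agents with arbitrary maneuvers. arXiv:2310.02086, 2023.
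\bibitem{yang} Z. Yang, C. Chen, S. Zhu, X. Guan, and G. Feng. Distributed entrapping control of multiagent systems using bearing measurements. \emph{IEEE Trans. Autom. Control}, 66(12):5696--5710, 2021.
\bibitem{tang} Z. Tang, R. Cunha, T. Hamel, and C. Silvestre. Relaxed bearing rigidity and bearing formation control under persistence of excitation. \emph{Automatica}, 141:110289, 2022.
\bibitem{bouazza} T. Bouazza, Z. Tang, S. Berkane, and T. Hamel. Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation. arXiv:2609.19106, 2026.
\bibitem{trinh} M. H. Trinh, Q. V. Tran, D. V. Vu, P. D. Nguyen, and H.-S. Ahn. Robust tracking control of bearing-constrained leader--follower formation. \emph{Automatica}, 131:109733, 2021.
\bibitem{song} Z. Song, L. Liu, and G. Feng. Singular configuration analysis and rigidity margin acquisition for bearing-only formation tracking. arXiv:2612.07041, 2026.
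\bibitem{zhao} S. Zhao. Affine formation maneuver control of multiagent systems. \emph{IEEE Trans. Autom. Control}, 63(12):4140--4155, 2018.
\bibitem{li} H. Li, Z. Sun, H. Chen, X. Wang, and L. Shen. Bearing-based simultaneous localization and affine formation tracking for fixed-wing unmanned aerial vehicles. arXiv:2306.10749.
\bibitem{fathian} K. Fathian, S. Safaoui, T. H. Summers, and N. R. Gans. Robust distributed planar formation control for higher-order holonomic and nonholonomic agents. arXiv:1807.11058.
\bibitem{naeem} A. A. Naeem and M. A. Haque. A barrier-modulated architecture for safe affine formation control in second-order multi-agent systems. arXiv:2606.08137, 2026.
\bibitem{nardone} S. C. Nardone and V. J. Aidala. Observability criteria for bearings-only target motion analysis. \emph{IEEE Trans. Aerosp. Electron. Syst.}, 17(2):162--166, 1981.
\bibitem{yi} B. Yi, C. Jin, and I. R. Manchester. Globally convergent visual-feature range estimation with biased inertial measurements. arXiv:2112.12325.
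\bibitem{lebras} F. Le Bras, T. Hamel, R. Mahony, and C. Samson. Observer design for position and velocity bias estimation from a single direction output. arXiv:1503.07680, 2015.
\bibitem{chern} F. L. Chernous'ko. A problem of evasion from many pursuers. \emph{J. Appl. Math. Mech.}, 40(1):11--20, 1976.
\bibitem{frieze} A. Frieze, M. Krivelevich, and P.-S. Loh. Variations on cops and robbers. \emph{J. Graph Theory}, 69(4):383--402, 2012.
\bibitem{levant} A. Levant. Sliding order and sliding accuracy in sliding mode control. \emph{Int. J. Control}, 58(6):1247--1263, 1993.
\bibitem{orlov} Y. Orlov. Finite time stability and robust control synthesis of uncertain switched systems. \emph{SIAM J. Control Optim.}, 43(4):1253--1271, 2005.
\bibitem{santi} R. Santiesteban, L. Fridman, and J. A. Moreno. Finite-time convergence analysis for ``twisting'' controller via a strict Lyapunov function. In \emph{Proc. 11th Int. Workshop on Variable Structure Systems}, 2010.
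\bibitem{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\end{thebibliography}

\end{document}
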